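# A PATHWISE EXTREMIZING PROPERTY OF CONDITIONAL EXPECTATIONS GIVEN σ-LATTICES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Y=E(X\mid\mathfrak M)$ be the conditional expectation of $X\in L_2$ given a σ-lattice, and let $\Delta$ be the Bregman divergence of a convex function $\Phi$. Under integrability conditions, Brunk [4, Theorem 3.2] proved that

$$\int\Delta(X,Z)\,d\mu\ge\int\Delta(X,Y)\,d\mu+\int\Delta(Y,Z)\,d\mu,\qquad Z\in L_2(\mathfrak M).\tag{1.1}$$

In Section 2 we show, for continuous $\Phi$, that $Y$ may be replaced here by a monotone partial step from $Z$ toward $Y$. In Section 3 this leads to an inequality for the whole path $Y_0=Z$, $Y_n=E(X\mid\mathfrak M_n)$, where $\mathfrak M_1\subset\dots\subset\mathfrak M_N$ and $Z\in L_2(\mathfrak M_1)$. It has a maximum over all subdivisions of the path *inside* the integral. For $\Phi(x)=x^2$ it says that

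$$\int\max_{n_0<\dots<n_k}\sum_j\psi(|Y_{n_j}-Y_{n_{j-1}}|)\,d\mu\le\Big(2\int_0^\infty\frac{\psi(t)}{t^3}\,dt\Big)\big(\|X-Z\|_2^2-\|X-Y_N\|_2^2\big)\tag{1.2}$$

for every convex $\psi\ge0$ with $\psi(0)=0$ for which the constant is finite. A construction in Section 4 shows that the coefficient in the general inequality is best possible for every nonaffine $\Phi$ of polynomial growth on the line, and that the constant in (1.2) is best possible for each such $\psi$.

The applications, in Section 5, are sharp theorems of martingale type. For nondecreasing $\psi$ with $\psi(0)=0$, all sequences $E(X\mid\mathfrak M_n)$ with $X\in L_2$ and expanding $\mathfrak M_n$ have finite $\psi$-variation almost everywhere if and only if $\int_0^1\psi(t)t^{-3}dt<\infty$. For finite $r$ and $1\le p<\infty$, the $L_p$ inequality for $r$-variation holds if and only if $r>2$ and $1<p\le r$. Both answers differ from those for σ-fields.

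The extremizing property for a single σ-lattice is treated in [2]. Jordan, Mühlemann and Ziegel [9] and Arnold and Ziegel [1] extend it to functionals other than the mean. For sequences of σ-lattices there are the convergence theorems of Brunk [4], Brunk and Johansen [5], Darst [6], and Landers and Rogge [11], and the maximal inequalities of Mazzone and Zó [14]. We know of no earlier crossing or variation inequality in this setting, where both linearity and the tower property fail.

**2. Partial steps toward a conditional expectation.** Let $(\Omega,\mathfrak A,\mu)$ be any measure space. A σ-lattice $\mathfrak M\subset\mathfrak A$ contains $\varnothing$, $\Omega$, and all countable unions and intersections of its members. A function $T$ is $\mathfrak M$-measurable if $[T>a]\in\mathfrak M$ for every real $a$. Such functions are preserved by maxima, minima and nondecreasing transformations. They are also preserved by continuous functions $g$ of two variables which are nondecreasing in each, since $[g(T,T')>a]$ is the union of the sets $[T>r,\,T'>r']$ over rationals with $g(r,r')>a$.

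The square integrable $\mathfrak M$-measurable functions form a closed convex cone $L_2(\mathfrak M)$, and $E(X\mid\mathfrak M)$ is its nearest point to $X\in L_2$. By [4, (3.8), (3.9)], this is the unique $Y\in L_2(\mathfrak M)$ with

$$\int(X-Y)Y\,d\mu=0,\qquad\int(X-Y)T\,d\mu\le0\quad\text{for all }T\in L_2(\mathfrak M).\tag{2.1}$$

We begin with a variant of [4, Corollary 3.2].

LEMMA 2.1. *If $X\in L_2$, $Y=E(X\mid\mathfrak M)$, $Z\in L_2(\mathfrak M)$ and $a<b$, then*

$$\int_{[Z\le a,\,Y\ge b]}(X-Y)\,d\mu\ \ge\ 0\ \ge\int_{[Z\ge b,\,Y\le a]}(X-Y)\,d\mu,$$

*and both sets have finite measure.*

PROOF. Take $0<\eta<(b-a)/3$. Let $g$ be 1 on $(-\infty,a]$ and 0 on $[a+\eta,\infty)$, let $h$ be 0 on $(-\infty,b-\eta]$ and 1 on $[b,\infty)$, and interpolate linearly. The product $g(Z)h(Y)$ vanishes off $[Y-Z\ge(b-a)/3]$, a set of finite measure. The function $y-\eta g(z)h(y)$ is nondecreasing in both variables, so $Y-\eta g(Z)h(Y)\in L_2(\mathfrak M)$. By (2.1), $\int(X-Y)g(Z)h(Y)\,d\mu\ge0$. Letting $\eta\to0$ gives the first inequality. The second follows on changing all signs and passing to the σ-lattice of complements. ∎

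Let $\Phi$ be continuous and convex on an interval $I$. Let $\phi$ be a nondecreasing determination of its derivative, possibly infinite at an endpoint. For $x,z\in I$ set

$$\Delta(x,z)=\int_z^x[\phi(t)-\phi(z)]\,dt=\Phi(x)-\Phi(z)-(x-z)\phi(z)\in[0,\infty],$$

with $0\cdot\infty=0$. If $K$ is $(c,\infty)$ or $[c,\infty)$, write $\delta_K$ for the divergence belonging to $\Phi(x)=(x-c)^+$ and $\phi=1_K$. Thus $\delta_K(x,z)$ is $(x-c)^+$ for $z\notin K$ and $(c-x)^+$ for $z\in K$.

If $\{t\in I:\phi(t)>s\}$ is neither empty nor all of $I$, it is the trace on $I$ of such a half-line $K_s$. Since $\phi(t)-\phi(z)=\int(1_{[\phi(t)>s]}-1_{[\phi(z)>s]})\,ds$, we have

$$\Delta(x,z)=\int\delta_{K_s}(x,z)\,ds,\qquad x,z\in I,\tag{2.2}$$

the integral being over those $s$. This is the mixture representation of [8], used for isotonic regression in [9]. Tonelli's theorem is available below because finitely many members of $L_2$ vanish together off a σ-finite set.

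THEOREM 2.1. *Let $X\in L_2$, $Y=E(X\mid\mathfrak M)$ and $Z\in L_2(\mathfrak M)$ have values in $I$. Let $\alpha,\beta$ be nondecreasing extended real functions on the line with $\alpha(y)\le y\le\beta(y)$, and put $W=(Z\vee\alpha(Y))\wedge\beta(Y)$. Then $W\in L_2(\mathfrak M)$ and*

$$\int\Delta(X,Z)\,d\mu\ge\int\Delta(X,W)\,d\mu+\int\Delta(W,Z)\,d\mu.\tag{2.3}$$

The choice $\alpha(y)=\beta(y)=y$ gives (1.1). The integrals are allowed to be infinite.

PROOF. The function $W$ is $\mathfrak M$-measurable and lies between $Z$ and $Y$. By (2.2) it suffices to treat $\Delta=\delta_K$. Where $Z$ and $W$ are both in $K$, or both outside it, the integrands on the two sides agree.

Consider $B=[Z\notin K,\,W\in K]$. It equals $[Z\notin K,\,Y\in K']$, where $K'=\{y:\alpha(y)\in K\}$ is empty or an upper half-line contained in $K$. Hence $B$, if nonempty, is an increasing union of sets $B_j=[Z\le a_j,\,Y\ge b_j]$ with $a_j<b_j$. On $B$ we have $c\le W\le Y$, so Lemma 2.1 gives

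$$\int_{B_j}(X-c)^+d\mu\ge\int_{B_j}(c-X)^+d\mu+\int_{B_j}(W-c)\,d\mu.$$

Monotone convergence yields (2.3) with the integrals restricted to $B$. The set $[Z\in K,\,W\notin K]$ is handled symmetrically, using $\beta$ and the second inequality of the lemma. ∎

**3. Expanding sequences of σ-lattices.** A *chain* consists of $X\in L_2$, σ-lattices $\mathfrak M_1\subset\dots\subset\mathfrak M_N$, and the functions

$$Y_0=Z\in L_2(\mathfrak M_1),\qquad Y_n=E(X\mid\mathfrak M_n)\quad(1\le n\le N).$$

Whenever $\Delta$ occurs, $X$ and all the $Y_n$ are assumed to have values in $I$.

THEOREM 3.1. *For a chain, and $\alpha,\beta$ as in Theorem 2.1, put $W_0=Z$ and $W_n=(W_{n-1}\vee\alpha(Y_n))\wedge\beta(Y_n)$. Then*

$$\int\Delta(X,Z)\,d\mu\ge\int\Big[\Delta(X,Y_N)+\Delta(Y_N,W_N)+\sum_{n=1}^N\Delta(W_n,W_{n-1})\Big]d\mu.$$

PROOF. Inductively $W_{n-1}\in L_2(\mathfrak M_n)$. Apply Theorem 2.1 for $n=1,\dots,N$ with $W_{n-1}$ in place of $Z$. Then apply its special case (1.1) with $\mathfrak M_N$ and $W_N$. ∎

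The recursion for $W_n$ is the generalized play operator of hysteresis theory [10]. It is useful here because it preserves order, and so never leaves the σ-lattices.

For $a<b$, let $U^+(a,b)$ be the number of times the path $Y_0,\dots,Y_N$ crosses from $(-\infty,a]$ to $[b,\infty)$. Let $U^-(a,b)$ count the crossings in the other direction.

COROLLARY 3.1. *For a chain and $a<b$ in $I$,*

$$\int\Delta(X,Z)\,d\mu\ge\int\big[\Delta(X,Y_N)+\Delta(b,a)U^+(a,b)+\Delta(a,b)U^-(a,b)\big]d\mu.\tag{3.1}$$

PROOF. Take $\alpha(y)=b$ for $y\ge b$ and $-\infty$ otherwise. Take $\beta(y)=a$ for $y\le a$ and $+\infty$ otherwise. Then $Y_n\le a$ implies $W_n\le a$, and $Y_n\ge b$ implies $W_n\ge b$. Moreover $W$ rises only by jumping to $b$ and falls only by jumping to $a$. Each upcrossing therefore contains a step with $W_{n-1}\le a$ and $W_n=b$, for which $\Delta(W_n,W_{n-1})\ge\Delta(b,a)$. Downcrossings are similar, and all these steps are distinct. ∎

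Two choices of $\delta_K$ give analogues of Doob's crossing inequalities [7]:

$$(b-a)\int U^+d\mu\le\int\delta_{(a,\infty)}(X,Z)\,d\mu,\qquad(b-a)\int U^-d\mu\le\int\delta_{[b,\infty)}(X,Z)\,d\mu.\tag{3.2}$$

For a nonnegative function $D$ of two variables, set

$$V_D=\max_{0\le n_0<\dots<n_k\le N}\ \sum_{j=1}^kD(Y_{n_j},Y_{n_{j-1}}),$$

the maximum, over $k$ and the indices, being taken separately at each point of $\Omega$. Suppose that, for measures $\nu^+,\nu^-$ on the half-plane $\{a<b\}$,

$$D(y,z)=\nu^+\{z\le a<b\le y\}+\nu^-\{y\le a<b\le z\}.\tag{3.3}$$

In any subdivision, at most $U^+(a,b)$ rising steps and $U^-(a,b)$ falling steps cover $[a,b]$. Hence

$$V_D\le\int U^+d\nu^++\int U^-d\nu^-.\tag{3.4}$$

Estimating variation by crossings is the method of Bruneau [3]; see also Łochowski [13] and Vovk [17].

Given a probability measure $\rho$ on $(0,\infty)$, let $\nu$ be the image of $\varepsilon^{-1}da\,\rho(d\varepsilon)$ under $(a,\varepsilon)\mapsto(a,a+\varepsilon)$. Define $D_{\Phi,\rho}$ by (3.3), with $d\nu^+=\Delta(b,a)\,d\nu$ and $d\nu^-=\Delta(a,b)\,d\nu$ on pairs interior to $I$. For $y>z$, for example,

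$$D_{\Phi,\rho}(y,z)=\int_{\varepsilon<y-z}\frac1\varepsilon\int_z^{y-\varepsilon}\Delta(a+\varepsilon,a)\,da\,\rho(d\varepsilon).$$

THEOREM 3.2. *For every chain, every such $\rho$, and $D=D_{\Phi,\rho}$,*

$$\int\Delta(X,Z)\,d\mu\ge\int\Delta(X,Y_N)\,d\mu+\int V_D\,d\mu.\tag{3.5}$$

PROOF. Let $K$ have endpoint $c$. The set $\{a\le c\le b\}$ has $\nu$-measure 1, and $\delta_K(a,b)=\delta_K(b,a)=0$ off it. Averaging (3.1) over this set gives

$$\int\delta_K(X,Z)\,d\mu\ge\int\delta_K(X,Y_N)\,d\mu+\iint\big[\delta_K(b,a)U^++\delta_K(a,b)U^-\big]d\nu\,d\mu.$$

Discard the pairs not interior to $I$, put $K=K_s$, and integrate in $s$. Now (2.2) and (3.4) give (3.5). ∎

Applied to a one-point space, the theorem shows that $D_{\Phi,\rho}\le\Delta$. Some reduction of $\Delta$ is unavoidable: by Theorem 5.1 below, when $\Phi(x)=x^2$ no positive multiple of $\Delta$ can serve as $D$.

**4. An extremum problem.** The bound (3.4) counts crossings of all sizes, whereas a subdivision which uses a large crossing must give up the smaller oscillations inside it. For σ-lattices, nevertheless, nothing is lost in the extreme case.

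THEOREM 4.1. *Let $z<x$, let $\nu^\pm$ be finite measures on $\Theta=\{z\le a<b\le x\}$, and define $D$ by (3.3). Consider all chains with $\mu(\Omega)<\infty$ in which $Z\equiv z$, and $X$ equals $x$ on a set of measure 1 and $z$ elsewhere. Over these chains,*

$$\sup\int V_D\,d\mu=\int_\Theta\frac{x-a}{b-a}\,d\nu^++\int_\Theta\frac{x-b}{b-a}\,d\nu^-.\tag{4.1}$$

*The supremum is unchanged if we require $\Omega$ to be a finite set and $Y_N=X$.*

The proof makes different points of $\Omega$ carry the oscillations of different sizes. It was suggested by the decomposition of a path into excursions from its running maximum, as in rainflow counting [15].

For the construction, $D$ may be any finite nonnegative function. A *passage from $z$ to $x$*, where $z\ne x$, consists of the following.

(a) A finite set $\Omega=P\cup Q$, the union being disjoint, and a finite measure with $\mu(P)=1$ and $\mu(Q)\ge1$. We put $X=x$ on $P$ and $X=z$ on $Q$.

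(b) Functions $Y_0\equiv z,\ Y_1,\dots,Y_N=X$, with values in the closed interval between $z$ and $x$, such that

$$\int_{[Y_n=v]}(X-v)f(Y_0,\dots,Y_n)\,d\mu\le0\tag{4.2}$$

for $1\le n\le N$, every real $v$, and every $f$ nondecreasing in each variable.

(c) A set $F\subset P$ and a function $G$ with $0\le G\le V_D$ and $G=0$ on $F$.

Every path in $F$ runs from $z$ to $x$, so $\bar G=G+D(x,z)1_F$ is also at most $V_D$.

A passage is a chain. Indeed, let $\mathfrak M_n$ consist of the sets $[(Y_0,\dots,Y_n)\in A]$ with $1_A$ nondecreasing. Taking $f=\pm1$ in (4.2) gives the first part of (2.1). The second follows on summing over $v$, because an $\mathfrak M_n$-measurable function is a constant plus a nonnegative combination of indicators of sets in $\mathfrak M_n$.

Condition (4.2) is preserved by translation and reflection of the line. The *elementary* passage has two points of mass 1, with $N=1$, $F=P$ and $G=0$.

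LEMMA 4.1. *Let $u$ lie strictly between $z$ and $x$, and put $\gamma=(x-z)/(u-z)$. Suppose given a passage from $z$ to $u$, marked by primes, and one from $u$ to $z$, marked by double primes. Let $q=\mu''(Q'')$, let $k\ge q$ be an integer, and put $\kappa=k/(k+(1-\gamma^{-1})q)$. Then there is a passage from $z$ to $x$ with $\mu(F)=\kappa\mu'(F')$ and*

$$\int G=\gamma\int G'+(\gamma-1)\mu(F)\Big[D(u,z)+\int\bar G''\Big],\tag{4.3}$$

$$\int G^2\le\gamma\int G'^2+(\gamma-1)\Big[\int G''^2+\frac kq\Big(D(u,z)+D(z,u)+\int G''\Big)^2\Big].\tag{4.4}$$

*Each integral is taken in its own passage. The new paths take no values other than $x$ and those of the given paths.*

PROOF. By reflection we may assume $z<u<x$. Put $\theta=1/\gamma$ and $m=\kappa/k$, so that $\theta x+(1-\theta)z=u$.

We first construct a probability space $S=S_0\cup\dots\cup S_k$ and a variable $\tilde X$ on it. For $i\ge1$, the set $S_i$ consists of a point $e_i$ of mass $m\theta$, where $\tilde X=x$, and a copy $P_i$ of $P''$ with measure $m(1-\theta)\mu''$, where $\tilde X=z$. The set $S_0=\{x,z\}\times(Q'')^k$ carries $m(1-\theta)q$ times a product probability. Its first coordinate is $\tilde X$ and equals $x$ with probability $\theta$; each other coordinate has law $\mu''/q$. The total mass is 1, and $\tilde X$ has mean $u$ on every $S_i$.

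Define a path $\tilde Y$ on $S$, starting at $u$, with $k$ rounds of $N''$ steps each and then one last step. For $i\ge1$, the points of $S_i$ stay at $u$ before round $i$ and at $\tilde X$ after it. In round $i$, the point $e_i$ goes at once to $x$, the points of $P_i$ follow their $Y''$-paths, and each point of $S_0$ follows the $Y''$-path of its $i$th coordinate in $Q''$. Thus $S_0$ is back at $u$ after every round. At the last step $S_0$ moves to $\tilde X$.

We check (4.2) on $S$. It is trivial at the last step, so consider step $n$ of round $i$. On $e_i$ and on $S_j$ with $1\le j<i$, the path equals $\tilde X$, and the contribution is zero. On $S_j$ with $j>i$, the path has been constantly $u$, the mean of $\tilde X$ there, so the contribution is again zero.

On $S_0$ we may replace $\tilde X$ by $u$, by independence. Write the test function as $f(p,w)$, where $p$ is the path before round $i$ and $w$ is the path during it. On $P_i$ we have $p=\bar p=(u,\dots,u)$. On $S_0$ we have $p\le\bar p$ coordinatewise, and $u-v\ge0$ for every value $v$ taken there. Replacing $p$ by $\bar p$ can therefore only increase the integral, which is at most

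$$m(1-\theta)\int_{[Y_n''=v]}(X''-v)f(\bar p,Y_1'',\dots,Y_n'')\,d\mu''\le0.$$

Now let $\Omega=Q'\cup(P'\times S)$. Give $Q'$ the measure $\gamma\mu'$, and $P'\times S$ the product of $\gamma\mu'$ with the probability on $S$. Put $X=z$ on $Q'$ and $X=\tilde X$ on $P'\times S$. Then $\mu[X=x]=\gamma\theta=1$ and $\mu[X=z]\ge1$. Let the path first follow $Y'$. Afterwards let it stay at $z$ on $Q'$ and follow $\tilde Y$ on $P'\times S$. In the first stage, integration over $S$ reduces (4.2) to the same condition for the primed passage. In the second stage, $Q'$ contributes nothing, and (4.2) holds for each fixed point of $P'$.

Finally put $F=F'\times\{e_1,\dots,e_k\}$, which has measure $\kappa\mu'(F')$. Define $G$ to be $G'$ off $F'\times S$, zero on $F$, and $D(u,z)+\bar G''$ on each $F'\times P_i$. On $F'\times S_0$, let $G$ be the sum of the values of $G''$ at the $k$ coordinates in $Q''$. Joining subdivisions of the successive stages and rounds shows that $G\le V_D$.

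Since $\gamma\mu'(F')km(1-\theta)=(\gamma-1)\mu(F)$, integration gives (4.3). By independence of the coordinates in $S_0$, the integral of $G^2$ over $F'\times S$ is at most

$$(\gamma-1)\Big[\int_{P''}(d+G'')^2+\int_{Q''}G''^2+\frac kq\Big(\int_{Q''}G''\Big)^2\Big],$$

where $d=D(u,z)+D(z,u)$. As $\mu''(P'')=1$ and $k\ge q$, (4.4) follows. ∎

Let $\Lambda$ be a finite set of reals. For distinct $z,x\in\Lambda$, put $H(x,z)=0$ if they are neighbors. Otherwise let $u$ be the neighbor of $x$ on the side of $z$ and, with $\gamma$ as above, put

$$H(x,z)=\gamma H(u,z)+(\gamma-1)\big[H(z,u)+D(u,z)+D(z,u)\big].\tag{4.5}$$

Start with elementary passages and use induction on the number of points of $\Lambda$ between $z$ and $x$, taking $k/q\to\infty$ in Lemma 4.1. We obtain sequences of passages from $z$ to $x$ with $\mu(F)\to1$ and $\int G\to H(x,z)$. Consequently, over passages from $z$ to $x$,

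$$\sup\int V_D\,d\mu\ge H(x,z)+D(x,z).\tag{4.6}$$

PROOF OF THEOREM 4.1. We have $z\le Y_n\le x$, since truncation to $[z,x]$ preserves $L_2(\mathfrak M_n)$ and does not increase the distance to $X$. For $(a,b)\in\Theta$ the right sides in (3.2) are $x-a$ and $x-b$. With (3.4), this proves the upper bound.

For the lower bound, note that $H$ depends linearly on $D(y,y')+D(y',y)$. Suppose first that this sum is the indicator that the closed interval between $y$ and $y'$ contains $[a,b]$, where $a<b$ are in $\Lambda$. We claim that $H(y,y')$ equals that indicator times $\operatorname{dist}(y,[a,b])/(b-a)$. By symmetry it suffices to check (4.5) for $z<u<x$. All its terms then vanish unless $z\le a<b\le u$, and in that case it reduces to the identity

$$x-b=\gamma(u-b)+(\gamma-1)[(a-z)+(b-a)].$$

Now take $\{z,x\}\subset\Lambda\subset[z,x]$. For $(a,b)\in\Theta$, let $[a_\Lambda,b_\Lambda]$ be the smallest interval with endpoints in $\Lambda$ containing $[a,b]$. By linearity,

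$$H(x,z)+D(x,z)=\int_\Theta\frac{x-b_\Lambda}{b_\Lambda-a_\Lambda}\,d(\nu^++\nu^-)+\nu^+(\Theta).$$

Let the mesh of $\Lambda$ tend to zero. Fatou's lemma and (4.6) give (4.1). ∎

THEOREM 4.2. *Let $\Phi$ be convex on the whole line, not affine, and of at most polynomial growth. For every $\rho$ and every $C>1$, inequality (3.5) with $CV_D$ in place of $V_D$ fails for some chain on a finite probability space.*

PROOF. Put $f(t)=\Delta(t,-t)$. In Theorem 4.1 take $x=t$, $z=-t$ and $Y_N=X$, so that $\int\Delta(X,Z)\,d\mu=f(t)$ and $\int\Delta(X,Y_N)\,d\mu=0$. If $K$ has endpoint $c\in(a,b)$, then

$$\frac{(x-a)\delta_K(b,a)+(x-b)\delta_K(a,b)}{b-a}=x-c.$$

For $0<R<t$ and $|c|\le t-R$, the pairs in $\Theta$ with $a<c<b$ have $\nu$-measure at least $\rho(0,R]$. By (2.2), the supremum (4.1) is therefore at least $\rho(0,R]\,f(t-R)$.

The function $f$ is nondecreasing, eventually positive, and of polynomial growth. Hence $\limsup_{t\to\infty}f(t-R)/f(t)=1$. Choose $R$ with $C\rho(0,R]>1$, then a suitable $t$ and a nearly extremal passage, and normalize its measure. ∎

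**5. Applications.** Throughout, $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing with $\psi(0)=0$. We write $V_\psi$ for $V_D$ when $D(y,z)=\psi(|y-z|)$. Let $C(\psi)\le\infty$ be the least constant such that

$$\int V_\psi\,d\mu\le C(\psi)\big(\|X-Z\|_2^2-\|X-Y_N\|_2^2\big)$$

for all chains, and put $J(\psi)=2\int_0^\infty\psi(t)t^{-3}dt$.

THEOREM 5.1. *We have $J(\psi)\le C(\psi)\le4J(\psi)$. If $\psi$ is convex, then $C(\psi)=J(\psi)$.*

PROOF. For the upper bounds we may assume $0<J(\psi)<\infty$. If $\psi$ is convex, then $\psi(t)=\int_{(0,\infty)}(t-\varepsilon)^+\psi''(d\varepsilon)$ and $J(\psi)=\int\varepsilon^{-1}\psi''(d\varepsilon)$. Take $\Phi(x)=x^2$ and $\rho(d\varepsilon)=\psi''(d\varepsilon)/(\varepsilon J(\psi))$. Then $D_{\Phi,\rho}(y,z)=\psi(|y-z|)/J(\psi)$, and Theorem 3.2 applies. In general $\psi$ is dominated by the convex function $\psi_1(t)=\int(2t/\lambda-1)^+d\psi(\lambda)$, for which $J(\psi_1)=4\int\lambda^{-2}d\psi(\lambda)=4J(\psi)$.

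For the lower bound take $\Lambda=\{0,\tau,\dots,h\tau\}$. By symmetry, $H$ has the same value $H_j$ for all pairs at distance $j\tau$. Equation (4.5) becomes $jH_{j+1}=(j+2)H_j+2\psi(j\tau)$, with $H_1=0$. Hence

$$H_h=h(h+1)\tau^2A_h,\qquad A_h=\sum_{j=1}^{h-1}\frac{2\psi(j\tau)}{\tau^2j(j+1)(j+2)}.\tag{5.1}$$

By (4.6), $C(\psi)\ge H_h/(h\tau)^2\ge A_h$. If $h\to\infty$ with $h\tau=\lambda$ fixed, Fatou's lemma gives

$$\liminf A_h\ge2\int_0^\lambda\psi(t)t^{-3}dt.\tag{5.2}$$

Now let $\lambda\to\infty$. ∎

The $\psi$-variation of an infinite sequence is the supremum of the $\psi$-variations of its finite sections. Its finiteness, for any $\psi$ which is positive off the origin, implies convergence.

THEOREM 5.2. (i) *Suppose $\int_0^1\psi(t)t^{-3}dt<\infty$. On any measure space, for every $X\in L_2$ and every two-way expanding sequence of σ-lattices, the sequence $E(X\mid\mathfrak M_n)$ has finite $\psi$-variation almost everywhere.*

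(ii) *Suppose the integral diverges. Then there are a probability space, an $X\in L_2$ and an expanding sequence of σ-lattices for which the $\psi$-variation is almost surely infinite.*

Essentially the same sufficient condition arises from crossings in [17, Proposition 1]. For σ-fields it is not necessary. By Taylor's theorem on Brownian paths [16] and Skorokhod embedding, $L_2$-bounded martingales have finite $\psi$-variation when $\psi(t)=t^2/\log\log(1/t)$ for small $t$. Part (ii) shows that for σ-lattices even $t^2/\log(1/t)$ is too large.

PROOF. For (i), apply Theorem 5.1 to finite sections, each preceded by $Z=0$, and use monotone convergence. The function $(t-1)^+$ shows that the sequence is bounded at almost every point. The functions $\psi(t\wedge R)$, $R=1,2,\dots$, then give the assertion.

For (ii), put $\chi(t)=\psi(t/2)\wedge t^2$. The integral diverges for $\chi$ too. Indeed, either $\chi(t)=\psi(t/2)$ for all small $t$, or there are arbitrarily small $t_0$ with $\chi\ge t_0^2$ on $[t_0,2t_0]$, and each such interval contributes at least $3/8$.

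Fix $0<\lambda\le1/2$, put $\tau=\lambda/h$, and define $A_j$ by (5.1) with $\chi$ in place of $\psi$. By (5.2) we can choose $h$ so that $A=A_h\ge1/\lambda$. With $D(y,z)=\chi(|y-z|)$, construct passages $\Pi_j$ from 0 to $j\tau$, for $j\le h$, as follows. The first is elementary. The passage $\Pi_{j+1}$ comes from Lemma 4.1 applied to $\Pi_j$ and its reflection, with $k=\lceil q/(j\tau)\rceil$. Thus $\gamma=(j+1)/j$, $\ 1\le k/q\le2/(j\tau)$, and $\kappa\ge1-\tau$.

For $\Pi_j$ write

$$\mu(F)=f_j,\qquad\int G=j(j+1)\tau^2g_j,\qquad\int G^2=j(j+1)\tau^2s_j.$$

Then $f_{j+1}\ge1-j\tau\ge1/2$, and (4.3) reads

$$g_{j+1}=\Big(1-\frac{1-f_{j+1}}{j+2}\Big)g_j+\frac{f_{j+1}(1+f_j)}2\,(A_{j+1}-A_j).$$

The two coefficients lie in $[1-\tau,1]$ and $[3/8,1]$ respectively, and $g_1=A_1=0$. So $g_j\le A$ for all $j$, and $g_h\ge\frac38(1-\lambda)A\ge A/8$. In particular $2\chi(j\tau)+j(j+1)\tau^2g_j\le4Aj^2\tau^2$. Now (4.4) gives $s_{j+1}\le s_j+32A^2\tau$, whence $s_h\le32A^2\lambda$.

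With $\eta=1/(512A\lambda)\le1$ we have $G\wedge1\ge\eta G-\eta^2G^2$. Therefore, in $\Pi_h$,

$$\int(G\wedge1)\,d\mu\ge\lambda^2\Big(\frac1{4096\lambda}-\frac1{8192\lambda}\Big)=2^{-13}\lambda.$$

Adjoin a point at which $X$, $G$ and the whole path vanish, heavy enough that the total mass $w$ is at least $2h$. Normalize the measure. The mean of $X$ is now $\lambda/w\le\tau/2$; replace $Y_0=0$ by this mean. These changes preserve (4.2). The original path values are multiples of $\tau$, so no nonzero increment loses more than half its size. Hence the new path has $V_\psi\ge G$. Subtracting the mean, we obtain a random finite path from 0 to a centered variable $\xi$, with

$$E\xi^2\le\lambda^2/w,\qquad E(V_\psi\wedge1)\ge2^{-13}\lambda/w.$$

For each $\lambda=2^{-l}$, $l=1,2,\dots$, take $\lceil w/\lambda\rceil$ copies of the corresponding path, all copies being independent. Join them end to end, by translation, into one sequence $(Y_n)$. The variances of their terminal variables $\xi_i$ have sum at most $\sum_l2\cdot2^{-l}$, so $X=\sum\xi_i$ belongs to $L_2$.

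Define $\mathfrak M_n$ from $(Y_0,\dots,Y_n)$ as for a passage. If step $n$ belongs to the $i$th copy, condition on the earlier copies and integrate out the later ones, whose terminal variables are centered. Then (4.2) for the $i$th copy yields (2.1), and so $Y_n=E(X\mid\mathfrak M_n)$.

The $\psi$-variation of $(Y_n)$ is at least the sum of the independent $\psi$-variations $V_i$ of the copies. Since $\sum E(V_i\wedge1)=\infty$, the three-series theorem and the zero-one law show that $\sum V_i=\infty$ almost surely. ∎

We turn finally to powers. For a chain with $Z=0$, put $v_r=V_\psi^{1/r}$ with $\psi(t)=t^r$. For σ-fields, Lépingle's inequality [12] states that $\|v_r\|_p\le C_{p,r}\|X\|_p$ whenever $r>2$ and $1<p<\infty$.

THEOREM 5.3. *Let $0<r<\infty$ and $1\le p<\infty$, and consider chains with $Z=0$.*

(i) *An inequality $\|v_r\|_p\le C_{p,r}\|X\|_p$ holds for all of them if and only if $r>2$ and $1<p\le r$.*

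(ii) *If $r>2$, then $\mu[v_r>t]\le C_r\|X\|_1/t$ for $t>0$.*

(iii) *If $r>2$ and $0\le X\le1$, then $\int v_r^r\,d\mu\le\frac r{r-2}\int X\,d\mu$, and the constant is best possible.*

PROOF. We first recall the known maximal inequalities for $Y^*=\max_n|Y_n|$ (cf. [14]). Apply Lemma 2.1 with $\max_{j<n}Y_j$ in place of $Z$, with $b=t>0$, and with $a\uparrow t$. Summing over $n$ gives $t\mu(B)\le\int_BX\,d\mu$ for $B=[\max_nY_n\ge t]$. Together with its mirror image and Doob's integration argument [7], this yields

$$\mu[Y^*\ge t]\le\|X\|_1/t,\qquad\|Y^*\|_p\le C_p\|X\|_p\quad(p>1).\tag{5.3}$$

Let $r>2$. The function $|y-z|^r$ has the form (3.3) with $d\nu^\pm=r(r-1)(b-a)^{r-2}da\,db$. Put $m=|a|\vee|b|$. Let $U=U^-$ when $a+b\ge0$, and $U=U^+$ otherwise. By (3.2), $(b-a)\int U\,d\mu$ is at most $\int(X-m)^+d\mu$ in the first case and $\int(-X-m)^+d\mu$ in the second. Also $U^++U^-\le2U+1$, and there are no crossings unless $m\le Y^*$.

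Let $w\ge0$ be nonincreasing on $(0,\infty)$. Multiply (3.4) by $w(Y^*)$ and integrate over $[Y^*>0]$, outside which $v_r=0$. We obtain

$$\int w(Y^*)v_r^r\,d\mu\le\int w(Y^*)(2Y^*)^rd\mu+\frac{2^{r-1}r(r-1)}{r-2}\int_0^\infty w(m)m^{r-2}\int(|X|-m)^+d\mu\,dm.$$

For $1<p\le r$ take $w(m)=m^{p-r}$. By (5.3), the right side is at most a constant times $\|X\|_p^p$. Hölder's inequality, applied to

$$v_r^p=\big(v_r^r(Y^*)^{p-r}\big)^{p/r}\big((Y^*)^p\big)^{1-p/r},$$

proves sufficiency in (i). For $w=1_{(0,t]}$ the right side is at most $C_rt^{r-1}\|X\|_1$. Chebyshev's inequality and (5.3) then give (ii).

For $r\le2$ or $p=1$, the inequality in (i) fails already for σ-fields: Brownian paths have infinite 2-variation [16], and the martingale maximal operator is unbounded on $L_1$.

To exclude $p>r$, take counting measure on points $o,a_1,b_1,\dots,a_k,b_k$, with $X(o)=0$, $X(a_i)=2$ and $X(b_i)=-2$. Begin with the constraints

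$$T(a_1)\le T(b_1),\quad T(a_1)\le T(o),\quad\dots,\quad T(a_k)\le T(b_k),\quad T(a_k)\le T(o),$$

and remove them one at a time in this order. The sets whose indicators satisfy the remaining constraints form an expanding sequence of σ-lattices. At each stage, ignore $T(a_j)\le T(o)$ for those $j$ for which $T(a_j)\le T(b_j)$ is still present. The least squares problem then splits into single points and pairs. Its solution is 0 at these $a_j$ and is 0 or 1 at $o$, so it satisfies the ignored constraints as well.

It follows that the value at $o$ becomes 1 when $T(a_i)\le T(b_i)$ is removed, and returns to 0 at the next removal. Thus $\|v_r\|_p\ge(2k)^{1/r}$, while $\|X\|_p=2(2k)^{1/p}$. Letting $k\to\infty$ completes (i).

In (iii) we have $0\le Y_n\le1$, and $(X-c)^+\le(1-c)X$ for $0\le c\le1$. By (3.2) and (3.4), $\int v_r^r\,d\mu$ is at most $\int X\,d\mu$ times

$$r(r-1)\iint_{0<a<b<1}(2-a-b)(b-a)^{r-3}\,da\,db=\frac r{r-2}.$$

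This number is the supremum (4.1) for $z=0$ and $x=1$, so it cannot be reduced. ∎
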